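\documentclass[english]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newcommand{\NC}{\mathrm{NC}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}

\title{On the trade-off between time and roughness\\ in the control of LTI systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear time invariant system which is not null controllable with square integrable control laws may be so with control laws in $(H^s(0,T;U))^*$. We ask how the infimum $d(T)$ of such $s\ge0$, the order of defect of the observability inequality, depends on the time $T$. For systems with one scalar input we prove that $d$ is convex, under a resolvent condition which holds for all $C_0$ groups and all normal semigroups. Conversely, every nonnegative, nonincreasing convex function on a half-line $(T_*,\infty)$ occurs. Convexity can fail without the resolvent condition, and it can fail with two inputs, even for unitary groups. As an application we exhibit a string with a log-Lipschitz coefficient, controlled at one end, whose order of defect is strictly decreasing for $T>2$ and comparable to $1/T$ for large $T$.
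\end{abstract}

\section{Introduction}
Let $\Sigma(A,B)$ denote the linear time invariant (LTI) system
\begin{equation}\label{eq:system}
\left\lbrace\begin{array}{ccc}
\dot z(t)&=&Az(t)+Bu(t),\\
z(0)&=&z_0.
\end{array}\right.
\end{equation}
Our standing hypotheses are that:
\begin{itemize}
\item the state space $X$ and the input space $U$ are complex Hilbert spaces;
\item $A$ generates a $C_0$ semigroup $(S_t)_{t\ge0}$ on $X$;
\item $B\in\mathcal L_c(U;D(A^*)^*)$. Admissibility will not be needed.
\end{itemize}
Davron \cite{Davron} developed a control theory for \eqref{eq:system} with inputs in $(H^N(0,T;U))^*$. We follow it, with a real order $s\ge0$. The space $(H^s(0,T;U))^*$ consists of the elements of $H^{-s}(\R;U)$ supported in $[0,T]$. For such an input, the generalized final state is defined by
\[
\langle z(T),\varphi\rangle=(z_0,S_T^*\varphi)_X+\langle u,B^*S_{T-\cdot}^*\varphi\rangle,\qquad \varphi\in D(A^{*N}),\quad N\ge s+1 .
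\]
\begin{Definition}
We say that $\NC(T,s)$ holds if for every $z_0\in X$ there is $u\in(H^s(0,T;U))^*$ such that $z(T)=0$. The order of defect at time $T>0$ is
\[
d(T)=\inf\{s\ge0:\NC(T,s)\text{ holds}\}\in[0,\infty].
\]
\end{Definition}
By the Douglas lemma \cite{Douglas}, used as in \cite[Section 5]{Davron}, $\NC(T,s)$ is equivalent to the weakened observability inequality
\begin{equation}\label{eq:obs}
\|S_T^*\varphi\|_X\lesssim\|B^*S_t^*\varphi\|_{H^s(0,T;U)},\qquad\varphi\in D(A^{*\infty}).
\end{equation}
In \cite{Davron} the horizon is fixed, and the application concerns a fluid-structure model of Zhang and Zuazua \cite{ZZ} for which $d\equiv\infty$. When $d$ is finite, one can make control easier either by waiting longer or by accepting rougher inputs. We ask at what rate one can be exchanged for the other. Clearly $d$ is nonincreasing. \emph{Which nonincreasing functions are orders of defect?}

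To our knowledge this question has not been considered, and the classical estimates with a finite loss do not suggest it. For networks of strings \cite{DZ} the loss comes from Diophantine properties of the lengths, and Ingham--Beurling theorems such as \cite{BKL} give the same loss for all $T$ beyond a density threshold. For strings with a log-Lipschitz density, Fanelli and Zuazua \cite[Theorem 1.3 and Remark 1.4]{FZ} prove \eqref{eq:obs}, for $T$ larger than twice the travel time, with an order independent of $T$. Interpolation by Fourier transforms of compactly supported distributions is well understood \cite{BT,MOO}, but there both the order and the support are left free.

\medskip
Our main result uses the following condition:
\begin{equation}\tag{H}\label{H}
\exists r_0>0,\quad\forall\zeta\in\CC,\qquad\operatorname{dist}(\zeta,\sigma(A)\cup i\R)\ge r_0\ \Longrightarrow\ \|(\zeta-A)^{-1}\|\le r_0 .
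\end{equation}
It holds whenever $A$ generates a group, by the Hille--Yosida estimates. It also holds when $A$ is normal, and when $X$ has a Riesz basis of generalized eigenvectors of $A$ of which all but finitely many are eigenvectors. It involves no gap condition.

\begin{Theorem}\label{th:convex}
Assume that $U=\CC$ and that \eqref{H} holds. Let $0<T_0<T_1$, $s_0,s_1\ge0$ and $0<\theta<1$, and put
\[
T_\theta=(1-\theta)T_0+\theta T_1,\qquad s_\theta=(1-\theta)s_0+\theta s_1 .
\]
If $\NC(T_0,s_0)$ and $\NC(T_1,s_1)$ hold, then $\NC(T_\theta,s)$ holds for all $s>s_\theta$. In other words, the function $d:(0,\infty)\to[0,\infty]$ is convex.
\end{Theorem}
For such systems $d$ is therefore continuous after $T_*=\inf\{T:d(T)<\infty\}$. Moreover, if $d$ takes the same finite value at two different times, then no longer horizon ever lowers it. Apart from the value at $T_*$, which we do not discuss, there is no further constraint on $d$.

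\begin{Theorem}\label{th:converse}
Let $T_*\ge0$ and let $\Phi:(T_*,\infty)\to[0,\infty)$ be convex and nonincreasing. There is a system with $U=\CC$, $A$ normal and $B$ bounded such that $d=\infty$ on $(0,T_*)$ and $d=\Phi$ on $(T_*,\infty)$.
\end{Theorem}
The systems we construct for this purpose are dissipative, and we do not know which functions occur for unitary groups. Example \ref{ex:cot} gives a single-input unitary system with $d(T)=\log\cot(T/8)$ on $(0,2\pi)$.

Theorem \ref{th:convex} is not an instance of abstract interpolation, and neither of its hypotheses can be dropped.
\begin{Example}
Consider $z_t+z_x=1_{(1,2)}(x)u(t)$ in $X=L^2(0,2)$, with $z(t,0)=0$. The output $y(t)=B^*S_t^*\varphi$ equals $\int_{1+t}^2\varphi$ for $t\le1$ and vanishes afterwards. For $1\le T<2$ we have
\[
\|S_T^*\varphi\|_X=\|\varphi\|_{L^2(T,2)}=\|y'\|_{L^2(T-1,1)},
\]
and $y$ can be any element of $C_c^\infty(T-1,1)$. Hence $d=1$ on $[1,2)$. On the other hand $d=0$ on $[2,\infty)$, because $S_2=0$. So $d$ is not convex, although $U=\CC$.
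\end{Example}
\begin{Proposition}\label{prop:multi}
Let $m\ge2$ be an integer and let $\Phi:(1,m)\to[0,\infty)$ be nonincreasing. There is a system with $U=\CC^m$, $A$ skew-adjoint and $B$ bounded such that $d=\Phi$ at every point of continuity of $\Phi$.
\end{Proposition}

Finally we show that the trade-off takes place in the setting of \cite{FZ}. Consider the string
\begin{equation}\label{eq:string}
\left\lbrace\begin{array}{cccc}
a(x)z_{tt}&=&(a(x)z_x)_x,&0<x<1,\\
z(t,0)&=&u(t),\\
z(t,1)&=&0,
\end{array}\right.
\end{equation}
with state space $L^2(0,1)\times H^{-1}(0,1)$. Waves cross it in time $1$.
\begin{Theorem}\label{th:string}
There are a positive log-Lipschitz function $a$ on $[0,1]$ and a constant $C$ such that the order of defect of \eqref{eq:string} satisfies
\[
\frac1{500\,T}\le d(T)\le\frac C{T-2},\qquad T>2 .
\]
It is convex, continuous and strictly decreasing on $(2,\infty)$.
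\end{Theorem}
This string is never null controllable with $L^2$ inputs. It is null controllable with inputs of any small order $s>0$, and the time required is comparable to $1/s$.

\medskip
The idea behind Theorem \ref{th:convex} is to take a geometric mean of the Laplace transforms of two control laws. This has a meaning for scalar control laws which steer $0$ to $0$. To reduce to that case, we split a state of frequency $\lambda$ into pieces carried by a small multiple of $\log\lambda$ eigenvalues.

Several of our tools are borrowed. The use of $\bar\partial$ estimates in interpolation problems follows \cite{Hormander,BT,MOO}, and we apply the Ohsawa--Takegoshi theorem at one point as in \cite{Demailly}. Grouping eigenvalues is classical, see \cite{BT} and, in control theory, \cite{BBM}. Spending a little time on a rapidly decaying multiplier is an idea of Beurling, see \cite{Gaunard}. Resonant coefficients like the one in Theorem \ref{th:string} go back to \cite{CDS}, and were used against observability in \cite{CZ,FZ}.

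Section \ref{sec:calculus} translates null controllability into a statement on entire functions. Section \ref{sec:convex} contains the proof of Theorem \ref{th:convex}, and Section \ref{sec:examples} those of Theorem \ref{th:converse} and Proposition \ref{prop:multi}. The string is studied in Section \ref{sec:string}.

\section*{Notations}
\begin{tabular}{ll}
$X_{-N}$, $X_{-\infty}$ & The space $D(A^{*N})^*$ (with pivot $X$), and the union of these spaces\\
$R(\zeta)$ & The resolvent $(\zeta-A)^{-1}$\\
$D(c,r)$ & The open disc of centre $c$ and radius $r$\\
$\langle\zeta\rangle$, $x_+$, $\log_+x$ & $(1+|\zeta|^2)^{1/2}$, $\max(x,0)$, $(\log x)_+$\\
$\hat v(\zeta)$ & The transform $\int e^{t\zeta}v(t)\,dt$\\
$\lesssim$ & Inequality up to a multiplicative constant
\end{tabular}

\medskip\noindent
Zeros are always listed with their multiplicities, and closed contours are positively oriented.

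\section{Construction of a functional calculus}\label{sec:calculus}
Let $\E_T$ be the space of transforms $f=\hat v$ of scalar distributions $v$ supported in $[0,T]$. By the Paley--Wiener--Schwartz theorem, these are the entire functions such that $|f(\zeta)|\lesssim\langle\zeta\rangle^ke^{T(\Re\zeta)_+}$ for some $k$. For $\tau\in\R$, $k\in\mathbb N$ and $s\ge0$ we put
\[
\|f\|_{\tau,k}=\sup_{\sigma\in\R}\frac{|f(i\sigma)|}{\langle\sigma-\tau\rangle^{k}},\qquad
|f|_{-s}^2=\int_\R\frac{|f(i\sigma)|^2}{\langle\sigma\rangle^{2s}}\,d\sigma,\qquad
f^\zeta(w)=\frac{f(\zeta)-f(w)}{\zeta-w}.
\]
If $f\in\E_T$ then $f^\zeta\in\E_T$. The Phragm\'en--Lindel\"of and maximum principles give
\begin{equation}\label{eq:PL}
|f(\zeta)|+\|f^\zeta\|_{\tau,k}\le C(k,T)\,\|f\|_{\tau,k}\,\langle\zeta-i\tau\rangle^ke^{T(\Re\zeta)_+}.
\end{equation}
When $\|f\|_{\tau,k}$ is finite, $\zeta\mapsto f^\zeta$ is entire for this norm.

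For $z\in X_{-N}$, the curve $t\mapsto S_tz$ is of class $C^j$ on $[0,T]$ with values in $X_{-N-j}$. We may therefore define $f(A)z=\langle v,S_\cdot z\rangle$ on $X_{-\infty}$, with
\[
\|f(A)\|_{\mathcal L_c(X_{-N};X_{-N-j})}\lesssim|f|_{-j},\qquad |f|_{-k-1}\lesssim\|f\|_{0,k}.
\]
The map $f\mapsto f(A)$ is multiplicative, and it sends the functions $w$ and $e^{tw}$ to $A$ and $S_t$. In particular
\begin{equation}\label{eq:division}
(\zeta-A)f^\zeta(A)=f^\zeta(A)(\zeta-A)=f(\zeta)-f(A).
\end{equation}

Let $U=\CC$ and $b=B1\in X_{-1}$. With $v(t)=-u(T-t)$, the generalized final state is $S_Tz_0-f(A)b$. Thus $\NC(T,s)$ means that
\begin{equation}\label{eq:NC}
\forall z\in X,\quad\exists f\in\E_T,\qquad S_Tz=f(A)b,\quad|f|_{-s}<\infty .
\end{equation}
For $U=\CC^m$ the same holds with $f\in\E_T^m$ and $f(A)B:=\sum_jf_j(A)b_j$, where the $b_j$ are the columns of $B$. Property \eqref{eq:NC} persists when $T$ or $s$ increases. By the Douglas lemma one can choose $f$ with $|f|_{-s}\lesssim\|z\|$. Then $|f(i\sigma)|\lesssim\langle\sigma\rangle^s\|z\|$, so that for a fixed $k\ge s$,
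\begin{equation}\label{eq:cost}
\|f\|_{\tau,k}\lesssim\langle\tau\rangle^s\|z\|,\qquad\tau\in\R .
\end{equation}

We record two classical facts. First, for each $\eta>0$ there is a probability density $\chi\in C_c^\infty(0,\eta)$ such that
\begin{equation}\label{eq:gevrey}
|\hat\chi(w)|\lesssim e^{\eta(\Re w)_+-|w|^{1/2}}.
\end{equation}
Any such density of Gevrey order $3/2$ will do. The second fact is a form of the minimum modulus theorem.

\begin{Lemma}\label{lem:min}
Let $f\not\equiv0$ be entire, let $\mathsf M(r)=\max_{\overline D(c,r)}|f|$, and assume that $\mathsf M(16r)\le e^\nu\mathsf M(r)$. Let $\mu_1,\dots,\mu_n$ be the zeros of $f$ in $D(c,4r)$. Then $n\le2\nu$ and
\[
\log|f(\zeta)|\ge\log\mathsf M(16r)-10\nu-\sum_{i}\log_+\frac r{|\zeta-\mu_i|},\qquad|\zeta-c|\le2r .
\]
\end{Lemma}
\begin{proof}
We may take $c=0$, $r=1$ and $\mathsf M(16)=1$. By the maximum principle, $F=f\prod_i\frac{12}{\zeta-\mu_i}$ is bounded by $1$ in $D(0,16)$. At some point of the closed unit disc we have $|F|\ge e^{-\nu}(12/5)^n$, whence $n\le2\nu$. The function $-\log|F|$ is harmonic and nonnegative in $D(0,4)$, so it is at most $5\nu$ on $\overline D(0,2)$ by Harnack's inequality. It remains to note that $n\log12\le5\nu$.
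\end{proof}

\section{Convexity}\label{sec:convex}
In this Section $U=\CC$. Replacing $A$ by $A-\omega$ and $u$ by $e^{-\omega t}u$, with $\omega>0$, affects neither $\NC(T,s)$ nor \eqref{H}. We therefore assume that $\|S_t\|\lesssim e^{-t}$. In particular $A$ is invertible and $R$ is bounded on $i\R$.

\subsection{Geometric means of control laws}
The control laws which steer $0$ to $0$ in time $T$ correspond to
\[
\mathcal I_T=\{G\in\E_T:G(A)b=0\}.
\]
They can be used to reach the states $R(\zeta)b$, since by \eqref{eq:division}
\begin{equation}\label{eq:reach}
G(\zeta)R(\zeta)b=G^\zeta(A)b,\qquad G\in\mathcal I_T,\quad\zeta\notin\sigma(A).
\end{equation}

\begin{Proposition}\label{prop:mean}
Let $G_0\in\mathcal I_{L_0}$, $G_1\in\mathcal I_{L_1}$, $0<\theta<1$ and $\zeta\in\CC$. Put $\Gamma_\theta=|G_0|^{1-\theta}|G_1|^\theta$. There is $G\in\mathcal I_{(1-\theta)L_0+\theta L_1}$ such that $|G(\zeta)|=\Gamma_\theta(\zeta)$ and, with an absolute constant $C$,
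\begin{equation}\label{eq:mean}
|G(w)|\le C\langle w-\zeta\rangle^3\max_{\overline D(w,1)}\Gamma_\theta,\qquad w\in\CC .
\end{equation}
\end{Proposition}
\begin{proof}
We may assume that $\Gamma_\theta(\zeta)\ne0$, as otherwise $G=0$ will do.

\underline{Step 1:} We construct $G$. Let $g$ be an entire function whose order of vanishing at each point is the smaller of those of $G_0$ and $G_1$. The function
\[
\psi=(1-\theta)\log|G_0/g|+\theta\log|G_1/g|
\]
is subharmonic in $\CC$, and $|g|e^\psi=\Gamma_\theta$. We use two theorems, valid for any subharmonic $\psi$ with absolute constants. The Ohsawa--Takegoshi theorem \cite{OT} gives a holomorphic $F_0$ in $D(\zeta,1)$ with
\[
F_0(\zeta)=e^{\psi(\zeta)},\qquad\int_{D(\zeta,1)}|F_0|^2e^{-2\psi}\le C .
\]
H\"ormander's theorem \cite[Theorem 4.4.2]{Hormander} solves $\bar\partial V=h$ in $\CC$ with
\[
\int|V|^2e^{-2\psi}\langle w-\zeta\rangle^{-4}\le\int|h|^2e^{-2\psi}.
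\]
Let $\beta\in C_c^\infty(D(\zeta,1))$ be the translate of a fixed cutoff, equal to $1$ near $\zeta$, and take $h=F_0\,\bar\partial\beta/(w-\zeta)$. Then $F=\beta F_0-(w-\zeta)V$ is entire, and
\[
F(\zeta)=e^{\psi(\zeta)},\qquad\int|F|^2e^{-2\psi}\langle w-\zeta\rangle^{-6}\le C .
\]
Put $G=gF$. Since $|G|^2=|F|^2e^{-2\psi}\,\Gamma_\theta^2$ almost everywhere, the mean value inequality on $D(w,1)$ gives \eqref{eq:mean}. In particular $G\in\E_{(1-\theta)L_0+\theta L_1}$.

\underline{Step 2:} We check that $G(A)b=0$. Let $\mathcal H^2=\{\hat v:v\in L^2(0,\infty)\}$ be the Hardy space of the left half-plane, and let
\[
\mathcal M=\Big\{\hat v\in\mathcal H^2:\int_0^\infty v(t)S_tb\,dt=0\text{ in }X_{-1}\Big\}.
\]
This subspace is closed, and invariant under multiplication by $e^{tw}$ for $t\ge0$. If $f\in\E_T$ and $N$ is large, then $(1-w)^{-N}f\in\mathcal H^2$, and the corresponding integral is $R(1)^Nf(A)b$. So this function lies in $\mathcal M$ if and only if $f(A)b=0$.

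By the Beurling--Lax theorem \cite{Lax}, $\mathcal M=\Theta\mathcal H^2$ with $\Theta$ inner. Now $\Theta$ divides $(1-w)^{-N}G_0$, which is holomorphic across $i\R$. Hence $\Theta$ is a Blaschke product times $e^{aw}$, with $a\ge0$. Its zeros are zeros of $g$, hence of $G$. For $N$ large, the functions $e^{-aw}(1-w)^{-N}G_j$ are in $\mathcal H^2$ and bounded on $i\R$, so they are bounded in the left half-plane. By \eqref{eq:mean}, $e^{-aw}(1-w)^{-N-4}G\in\mathcal H^2$. Therefore $(1-w)^{-N-4}G\in\Theta\mathcal H^2$, as required.
\end{proof}

\subsection{Decomposition into cells}
From now on the hypotheses of Theorem \ref{th:convex} are in force, and we fix an integer $k\ge s_0,s_1$. The letter $\tau$ denotes a real frequency, and
\[
\lambda=|\tau|,\qquad\ell=\log\lambda .
\]
The statements below hold for $\lambda$ larger than a threshold, which may depend on all the fixed parameters.

\begin{Lemma}\label{lem:J}
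For each $K\ge1$ there is $M$ with the following property. Let $c\notin\sigma(A)$ satisfy $|c|\le2\lambda$, $-K\ell\le\Re c\le0$ and $\|R(c)\|\le\lambda$. Then there is an entire function $J$, vanishing on $\sigma(A)$, such that $JR$ extends to an entire function and
\[
J(c)=1,\qquad|J|+\|JR\|\le e^{M\ell}\quad\text{on }\overline D(c,16K\ell).
\]
\end{Lemma}
\begin{proof}
The vector $R(c)b=(cR(c)-1)A^{-1}b$ lies in $X$ and has norm $O(\lambda^2)$. Choose $f\in\E_{T_0}$ with $S_{T_0}R(c)b=f(A)b$ and $\|f\|_{0,k}\lesssim\lambda^2$. Then
\[
G(w)=e^{T_0w}-(c-w)f(w)
\]
belongs to $\mathcal I_{T_0}$. By \eqref{eq:NC}, $G(A)S_{T_0}=0$ on $X$, hence on $X_{-\infty}$. Put $J(w)=e^{T_0(w-2c)}G(w)$. Then $J\in\E_{2T_0}$, $J(c)=1$, $J(A)=0$ and $\|J\|_{0,k}\lesssim\lambda^{3+2KT_0}$ after replacing $k$ by $k+1$, which we do within this proof. By \eqref{eq:division},
\[
(\zeta-A)J^\zeta(A)=J^\zeta(A)(\zeta-A)=J(\zeta).
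\]
A priori $J^\zeta(A)$ is entire with values in $\mathcal L_c(X;X_{-k-1})$. Iterating $J^\zeta(A)=A^{-1}(\zeta J^\zeta(A)-J(\zeta))$, we see that it is entire with values in $\mathcal L_c(X)$ and maps $X$ into $D(A)$. With \eqref{eq:PL} we also get
\[
\|J^\zeta(A)\|_{\mathcal L_c(X)}\lesssim\langle\zeta\rangle^{2k+1}e^{2T_0(\Re\zeta)_+}\|J\|_{0,k}.
\]
Thus $\zeta\notin\sigma(A)$ if $J(\zeta)\ne0$, and $J(\zeta)R(\zeta)=J^\zeta(A)$. The bounds follow.
\end{proof}
In particular $\sigma(A)$ is discrete. The next Lemma is the only place where \eqref{H} is used.

\begin{Lemma}\label{lem:lines}
Let $K\ge1$ and $\delta>0$. There is $C$ such that the following holds for every real $\tau'$ with $|\tau'|\le2\lambda$. Let
\[
P=\{\zeta:-K\ell\le\Re\zeta\le0,\ |\Im\zeta-\tau'|\le K\ell\}.
\]
Every horizontal or vertical strip of width $\delta\ell$ contains a line $\Delta$ such that $\Delta\cap P$ does not meet $\sigma(A)$ and $\log\|R\|\le C\ell^{3/4}$ on $\Delta\cap P$.
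\end{Lemma}
\begin{proof}
Take $J$ from Lemma \ref{lem:J} with $c=i\tau'$, and apply Lemma \ref{lem:min} with $r=K\ell$ and $\nu=M\ell$. The function $J$ has $n=O(\ell)$ zeros $\mu_i$ in $D(c,4K\ell)$, and on $D=D(c,2K\ell)$ we have
\[
\log\|R(w)\|\le11M\ell+\sum_i\log_+\frac{K\ell}{|w-\mu_i|}\le O(\ell\log\ell)+\sum_i\log_+\frac1{|w-\mu_i|}.
\]
Let $E$ be the set of points of $D$ within distance $r_0$ of $i\R$ or of some $\mu_i$. Its area is $O(\ell)$, so that $\int_E\log_+\|R\|=O(\ell^2\log\ell)$. By \eqref{H}, $\|R\|\le r_0$ on $D\setminus E$.

Let $\varrho=\ell^{3/4}$ and $\zeta\in P$. Then $D(\zeta,\varrho)\subset D$, and the mean of $\log\|R\|$ on this disc is at most $O(\ell^{1/2}\log\ell)$. The mean of $\log|w-\mu_i|$ is at most $\log\max(\varrho,|\zeta-\mu_i|)$. As $\log\|R(w)\|+\sum_i\log|w-\mu_i|$ is subharmonic in $D$, we obtain
\[
\log\|R(\zeta)\|\le O(\ell^{1/2}\log\ell)+\sum_i\log_+\frac\varrho{|\zeta-\mu_i|}.
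\]
On the line $\Im\zeta=y$ the last sum is at most $\sum_i\log_+(\varrho/|y-\Im\mu_i|)$, whose integral over $y\in\R$ equals $2n\varrho$. So each interval of length $\delta\ell$ contains a point $y$ at which it is finite and $O(\varrho)$. Vertical lines are treated in the same way.
\end{proof}

Given $K\ge2$, $0<\eps<1/2$ and $0<\delta<1$, we call \emph{cell} a closed rectangle
\[
Q\subset\{-K\ell\le\Re\zeta\le0,\ |\Im\zeta-\tau|\le2\lambda^\eps\}
\]
of diameter at most $\delta\ell$, such that $\partial Q$ does not meet $\sigma(A)$ and $\|R\|\le\lambda$ on $\partial Q$. We let $X(Q)$ be the range of the associated Riesz projection. On this space $A$ is bounded, with spectrum inside $Q$, and $f(A)$ is given by the Cauchy integral.

\begin{Proposition}\label{prop:cells}
Let $\chi\in C_c^\infty(0,\infty)$ and $\chi_\tau(w)=\hat\chi(w-i\tau)$. There is $K\ge2$ such that, for all $\eps$ and $\delta$ as above and $\lambda$ large, every $z\in X$ satisfies
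\[
\chi_\tau(A)z=z_\infty+\sum_Qz_Q,\qquad\|z_\infty\|\le\lambda^{-k}\|z\|,\qquad\sum_Q\|z_Q\|\le\lambda^{2\eps}\|z\|,
\]
where $Q$ runs over finitely many cells and $z_Q\in X(Q)$.
\end{Proposition}
\begin{proof}
Let $\eta>0$ be such that $\operatorname{supp}\chi\subset[\eta,\infty)$, and choose $K\ge2$ with $\eta(K-1)\ge k+1$. For every $j$ we have
\begin{equation}\label{eq:chi}
|\chi_\tau(\zeta)|\le C_j\langle\zeta-i\tau\rangle^{-j}e^{\eta\Re\zeta},\qquad\Re\zeta\le0,
\end{equation}
and by Parseval's formula $\chi_\tau(A)z=\frac1{2\pi i}\int_{i\R}\chi_\tau(\zeta)R(\zeta)z\,d\zeta$.

Apply Lemma \ref{lem:lines} in every second horizontal strip of width $\delta\ell/6$. This gives segments $[-K\ell,0]+iy$ with consecutive distances between $\delta\ell/6$ and $\delta\ell/2$. We keep those from the last one below $\tau-\lambda^\eps$ to the first one above $\tau+\lambda^\eps$. Between two consecutive ones, choose vertical segments in the same way, starting from $i\R$ and stopping at the first one in $\{\Re\zeta\le-(K-1)\ell\}$. We obtain $O(\lambda^\eps)$ cells, on whose boundaries $\|R\|\le\lambda^{o(1)}$. Put
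\[
z_Q=\frac1{2\pi i}\int_{\partial Q}\chi_\tau(\zeta)R(\zeta)z\,d\zeta\in X(Q),
\]
so that $\|z_Q\|\le\lambda^{o(1)}\|z\|$. In the sum of the $z_Q$ the inner edges cancel. Hence $z_\infty$ is an integral over two kinds of paths. The two remaining half-lines of $i\R$ and the top and bottom segments lie in $\{|\Im\zeta-\tau|\ge\lambda^\eps\}$. The rest has length $O(\lambda^\eps)$ and lies in $\{\Re\zeta\le-(K-1)\ell\}$. By \eqref{eq:chi}, $\|z_\infty\|\le\lambda^{-k-1+\eps+o(1)}\|z\|$.
\end{proof}

\subsection{Control of one cell}
\begin{Proposition}\label{prop:onecell}
Let $K\ge2$, $0<\eps<1/2$ and $0<\eta<1$. There is $\delta\in(0,1)$ such that, for $\lambda$ large, for every cell $Q$ and every $z\in X(Q)$, there is $f\in\E_{T_\theta+\eta}$ with
\[
S_{T_\theta}z=f(A)b,\qquad\|f\|_{\tau,k+3}\le\lambda^{s_\theta+(k+11)\eps}\|z\| .
\]
\end{Proposition}
\begin{proof}
Let $\|z\|=1$ and let $c$ be a corner of $Q$. For $j=0,1$, choose $f_j\in\E_{T_j}$ with $S_{T_j}z=f_j(A)b$, satisfying \eqref{eq:cost} with $s=s_j$. Put $e_j(w)=e^{T_jw}$ and $h_j=f_j/e_j$. By \eqref{eq:division},
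\[
R(\zeta)z-h_j(\zeta)R(\zeta)b=e^{-T_j\zeta}\big(e_j^\zeta(A)z-f_j^\zeta(A)b\big),
\]
and the right hand side is entire. Consequently, if $\gamma$ is $\partial Q$, or a circle which surrounds $Q$ and does not meet $\sigma(A)$, then
\begin{equation}\label{eq:contour}
S_tz=\frac1{2\pi i}\int_\gamma e^{t\zeta}h_j(\zeta)R(\zeta)b\,d\zeta,\qquad t\ge0,\quad j=0,1 .
\end{equation}

\underline{Step 1:} We find a circle on which $|h_0|$ and $|h_1|$ are almost constant. Since $\|R(\zeta)b\|\lesssim\lambda^2$ on $\partial Q$, \eqref{eq:contour} with $t=0$ gives $\max_Q|h_j|\ge\lambda^{-3}$. Let $\mathsf M_j(r)=\max_{\overline D(c,r)}|h_j|$. By \eqref{eq:PL}, $\mathsf M_j(\ell)\lesssim\lambda^{k+T_1(K+1)}$. So $\mathsf M_j(\ell)\le e^{M'\ell}\mathsf M_j(\delta\ell)$, with $M'$ independent of $\delta$. For $2\delta<\kappa<1/16$, Hadamard's three circles theorem yields
\[
\mathsf M_j(16\kappa\ell)\le e^\nu\mathsf M_j(\kappa\ell),\qquad\nu=\frac{M'\log16}{\log(1/\kappa)}\,\ell .
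\]
We fix $\kappa$ so small that $18\nu\le\eps\ell$ and $2\kappa(T_1+1)\le\eps$. The number $\delta<\kappa/2$ is chosen in Step 2.

By Lemma \ref{lem:min}, $h_0$ and $h_1$ together have at most $4\nu$ zeros $\mu$ in $D(c,4\kappa\ell)$. The mean over $r\in[\kappa\ell,2\kappa\ell]$ of
\[
\sum_\mu\log_+\frac{\kappa\ell}{\big|r-|\mu-c|\big|}
\]
is therefore at most $8\nu$. Choose $r$ such that this sum is at most $8\nu$ and $\gamma=\partial D(c,r)$ does not meet $\sigma(A)$. By Lemma \ref{lem:min} again,
\[
\lambda^{-\eps}\mathsf M_j(16\kappa\ell)\le|h_j|\le\mathsf M_j(16\kappa\ell)\quad\text{on }\gamma,\qquad j=0,1 .
\]
Let $h$ be the function $h_j$ for which $\mathsf M_j(16\kappa\ell)$ is the smaller. Then $|h|\le\lambda^\eps|h_0|^{1-\theta}|h_1|^\theta$ on $\gamma$, that is,
\begin{equation}\label{eq:flat}
0<|e^{T_\theta\zeta}h(\zeta)|\le\lambda^\eps|f_0(\zeta)|^{1-\theta}|f_1(\zeta)|^\theta,\qquad\zeta\in\gamma .
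\end{equation}

\underline{Step 2:} We turn $f_0$ and $f_1$ into control laws which steer $0$ to $0$. Let $J$ be given by Lemma \ref{lem:J} at the point $c$, and let $\mu_1,\dots,\mu_n$ be its zeros in $Q$. By Jensen's formula, $n\le M\ell/\log(1/\delta)$. Put
\[
p(w)=\prod_{i=1}^n\big(1-e^{(w-\mu_i)/\ell}\big)\in\E_{n/\ell}.
\]
The function $pR$ is holomorphic near $Q$, hence $p(A)z=0$. On $i\R$ we have $|p|\le(1+e^K)^n$. On $\gamma$ we have $\kappa/2\le|w-\mu_i|/\ell\le1/4$, so that $|p|\ge(\kappa/4)^n$. We can thus fix $\delta$ so small that
\[
n\le\eta\ell,\qquad|p|\le\lambda^\eps\ \text{ on }i\R,\qquad|p|\ge\lambda^{-\eps}\ \text{ on }\gamma .
\]
The functions $G_j=pf_j$ satisfy $G_j(A)b=S_{T_j}p(A)z=0$. So $G_j\in\mathcal I_{T_j+\eta}$, and $\|G_j\|_{\tau,k}\lesssim\lambda^{s_j+\eps}$.

\underline{Step 3:} Let $\zeta\in\gamma$. Note that $\langle\zeta-i\tau\rangle\lesssim\lambda^\eps$ and $e^{(T_\theta+\eta)(\Re\zeta)_+}\le\lambda^\eps$. By Proposition \ref{prop:mean}, \eqref{eq:PL} and \eqref{eq:flat}, there is $G\in\mathcal I_{T_\theta+\eta}$ with
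\[
|G(\zeta)|>\tfrac12\lambda^{-2\eps}|e^{T_\theta\zeta}h(\zeta)|,\qquad\|G\|_{\tau,k+3}\lesssim\lambda^{s_\theta+4\eps}.
\]
The first inequality persists near $\zeta$. By compactness, we can split $\gamma$ into finitely many arcs and use a single $G$ on each. Put $F_\zeta=e^{T_\theta\zeta}h(\zeta)\,G^\zeta/G(\zeta)\in\E_{T_\theta+\eta}$. By \eqref{eq:reach} and \eqref{eq:PL},
\[
F_\zeta(A)b=e^{T_\theta\zeta}h(\zeta)R(\zeta)b,\qquad\|F_\zeta\|_{\tau,k+3}\lesssim\lambda^{s_\theta+(k+10)\eps}.
\]
As $\gamma$ has length $O(\ell)$, \eqref{eq:contour} shows that $f=\frac1{2\pi i}\int_\gamma F_\zeta\,d\zeta$ has the required properties.
\end{proof}

\subsection{Summation over the frequencies}
\begin{proof}[Proof of Theorem \ref{th:convex}]
Fix $0<\eta<1/6$, $0<\eps<1/2$ and a probability density $\chi\in C_c^\infty(\eta,2\eta)$. Put $s=s_\theta+(k+13)\eps$.

\underline{Step 1:} We claim that for all $\tau\in\R$ and $z\in X$ there is $f\in\E_{T_\theta+\eta}$ with
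\begin{equation}\label{eq:packet}
S_{T_\theta}\chi_\tau(A)z=f(A)b,\qquad\|f\|_{\tau,k+3}\lesssim\langle\tau\rangle^s\|z\| .
\end{equation}
For bounded $\tau$ this follows from $\NC(T_\theta,s_0)$ and \eqref{eq:cost}. For large $|\tau|$, take $K$ from Proposition \ref{prop:cells} and then $\delta$ from Proposition \ref{prop:onecell}. Control each $z_Q$ by Proposition \ref{prop:onecell}, control $z_\infty$ by $\NC(T_\theta,s_0)$ and \eqref{eq:cost}, and add.

\underline{Step 2:} Let $z\in X$. The vectors $z_\tau=\chi_\tau(A)z$, $\tau\in2\pi\mathbb Z$, are the Fourier coefficients of $t\mapsto\chi(t)S_tz$ on $(0,1)$. Hence $\sum\|z_\tau\|^2<\infty$. Let $\psi=\chi*\chi*\chi$ and choose $t_0\in(3\eta,6\eta)$ with $\psi(t_0)>0$. The function $\psi(t)S_tz$ is of class $C^2$ with values in $X_{-2}$, and its Fourier series gives
\[
\psi(t_0)S_{t_0}z=\sum_{\tau\in2\pi\mathbb Z}e^{i\tau t_0}\chi_\tau(A)^2z_\tau\quad\text{in }X_{-2}.
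\]
Let $f_\tau$ be given by \eqref{eq:packet} for the vector $z_\tau$. By \eqref{eq:chi},
\[
|(\chi_\tau f_\tau)(i\sigma)|\lesssim\langle\sigma\rangle^s\langle\sigma-\tau\rangle^{-2}\|z_\tau\| .
\]
By the Cauchy--Schwarz inequality, the series $F=\sum e^{i\tau t_0}\chi_\tau f_\tau$ converges for the norm $|\cdot|_{-s}$. Its terms lie in $\E_{T_\theta+3\eta}\subset\E_{T_\theta+t_0}$, and
\[
F(A)b=\sum_\tau e^{i\tau t_0}S_{T_\theta}\chi_\tau(A)^2z_\tau=\psi(t_0)S_{T_\theta+t_0}z .
\]
This is $\NC(T_\theta+t_0,s)$. As $\eta$ and $\eps$ are arbitrarily small, $\NC(T,s)$ holds whenever $T>T_\theta$ and $s>s_\theta$. Finally, given $s>s_\theta$, apply this conclusion with a parameter $\theta'<\theta$ such that $s_{\theta'}<s$. Since $T_{\theta'}<T_\theta$, we obtain $\NC(T_\theta,s)$.
\end{proof}

\section{Systems with a prescribed order of defect}\label{sec:examples}
\subsection{Sums of finite dimensional systems}
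Let $U=\CC^m$ and $\tau_k=e^k$. For each integer $k\ge k_0$, where $k_0\ge10$, consider a controllable finite dimensional system $\Sigma(A_k,B_k)$, which we call a block. We assume that $A_k$ is a diagonal matrix of size at most $k^3$, that $\|B_k\|\le k^3$, and that
\[
\sigma(A_k)\subset\overline D(i\tau_k,k^3)\cap\{\Re\zeta\le0\}.
\]
Let $C_k(T)$ be the cost of null controllability of this block with $L^2$ inputs, that is, the best constant in \eqref{eq:obs} for $s=0$. It is nonincreasing in $T$. Put
\[
A=\bigoplus_kA_k,\qquad Bu=(k^{-4}B_ku)_k,\qquad\Psi(T)=\limsup_{k\to\infty}\frac{\log_+C_k(T)}k .
\]
Then $A$ is normal and generates a contraction semigroup, and $B$ is bounded.

\begin{Lemma}\label{lem:blocks}
The order of defect of $\Sigma(A,B)$ satisfies $\Psi(T+\eta)\le d(T)\le\Psi(T-\eta)$ for all $0<\eta<T$.
\end{Lemma}
\begin{proof}
We may assume $\eta\le1/4$. Take $\chi$ as in \eqref{eq:gevrey} and put $\chi_k(w)=\hat\chi((w-i\tau_k)/k^3)$. Then $\chi_k\in\E_\eta$ and $|\chi_k|\ge1/2$ on $\sigma(A_k)$.

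Assume $\NC(T,s)$, and let $z$ be a unit vector of the $k$-th block. The vector $z'=\chi_k(A_k)^{-1}S_\eta z$ has norm at most $2$, so $S_Tz'=f(A)B$ with $f\in\E_T^m$ and $|f|_{-s}\lesssim1$. Then $S_{T+\eta}z=k^{-4}(\chi_kf)(A_k)B_k$ and $|\chi_kf|_0\lesssim\tau_k^s$. Hence $\Psi(T+\eta)\le s$, which gives the first inequality.

For the second one, let
\[
P_k(w)=\prod_{j\ne k}\ \prod_{\mu\in\sigma(A_j)}\Big(1-\frac{w-i\tau_k}{\mu-i\tau_k}\Big).
\]
In this product $|\mu-i\tau_k|\ge\frac12\max(e^j,e^k)$. Since $\log(1+x)\le3x^{1/3}$, we get
\[
|P_k(w)-1|\le\exp\big(Ck^4e^{-k/3}|w-i\tau_k|^{1/3}\big)-1 .
\]
Therefore $H_k=\chi_kP_k$ belongs to $\E_\eta$, vanishes on $\sigma(A_j)$ for $j\ne k$, and is bounded away from $0$ on $\sigma(A_k)$ uniformly in $k$. Moreover, for each $s\ge0$,
\[
|H_k(i\sigma)|\lesssim\langle(\sigma-\tau_k)/k^3\rangle^{-s}\lesssim k^{3s}\tau_k^{-s}\langle\sigma\rangle^s .
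\]
Given $z=(z_k)\in X$, choose $f_k\in\E_{T-\eta}^m$ such that
\[
S_{T-\eta}H_k(A_k)^{-1}S_\eta z_k=k^{-4}f_k(A_k)B_k,\qquad|f_k|_0\lesssim k^4C_k(T-\eta)\|z_k\| .
\]
Then $S_Tz_k=(H_kf_k)(A)B$ and $|H_kf_k|_{-s}\lesssim k^{3s+4}e^{-ks}C_k(T-\eta)\|z\|$. These norms are summable if $s>\Psi(T-\eta)$, in which case $\NC(T,s)$ holds.
\end{proof}

We call \emph{arithmetic block} with parameters $(n,L)$ the single-input block with eigenvalues $i\tau_k+2\pi ij/L$, $0\le j\le n$, and control vector $b=(1,\dots,1)$. Up to a unimodular factor, its output $y(t)=b^*e^{tA_k^*}\varphi$ is $p(e^{-2\pi it/L})$, where $p$ is the polynomial with coefficients $\varphi$. Its cost $c_n(T,L)=\sup\|\varphi\|/\|y\|_{L^2(0,T)}$ satisfies
\begin{equation}\label{eq:arith}
c_n(T,L)\le L^{-1/2}\ \text{ if }T\ge L,\qquad\lim_{n\to\infty}\frac{\log c_n(T,L)}n=\log\cot\frac{\pi T}{4L}>0\ \text{ if }T<L .
\end{equation}
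The first assertion is Parseval's identity. The second follows from the sharp Remez inequality \cite[Theorem 1.2]{TY}: if $\deg p\le n$ and $|p|\le1$ on a subset of the unit circle of length $\alpha\in(0,2\pi)$, then $\max|p|\le\mathsf T_n(1/\sin(\alpha/4))$ on the circle, with equality for some $p$ if the subset is an arc. Here $\mathsf T_n$ is the Chebyshev polynomial, and the $n$-th root of this bound tends to $\cot(\alpha/8)$, locally uniformly in $\alpha$. To deduce \eqref{eq:arith}, note that $\|\varphi\|\le\max|p|\le\sqrt{n+1}\,\|\varphi\|$, and that $|y|\le\sqrt n\,\|y\|_{L^2(0,T)}$ on $(0,T)$ outside a set of measure $1/n$.

\begin{Example}\label{ex:cot}
Take the arithmetic block $(k,2\pi)$ for every $k$. Then $A$ is skew-adjoint and $U=\CC$. By Lemma \ref{lem:blocks}, $d(T)=\log\cot(T/8)$ for $T<2\pi$, and $d(T)=0$ for $T\ge2\pi$. This system is null controllable in arbitrarily small time with rough control laws, but in no time $T<2\pi$ with $L^2$ control laws.
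\end{Example}

\subsection{Choice of the blocks}
In both proofs $k_0$ is taken large enough for the blocks to meet the above requirements.

\begin{proof}[Proof of Theorem \ref{th:converse}]
The function $\Phi$ is the supremum of countably many affine functions $\alpha-\beta T$ with $\alpha,\beta\ge0$, among which we include $0$. To each odd $k$ we assign one of these pairs $(\alpha,\beta)$, in such a way that $\beta\le k$ and each pair is used infinitely often. We take the one dimensional block $A_k=i\tau_k-\beta k$, $B_k=e^{-\alpha k}$. Then
\[
C_k(T)=e^{(\alpha-\beta T)k}\Big(\int_0^Te^{-2\beta kt}\,dt\Big)^{-1/2},
\]
and for fixed $T$ the logarithm of the last factor is $O(\log k)$. So for $T>T_*$ the upper limit defining $\Psi(T)$, taken along odd $k$, equals $\Phi(T)$. For even $k$ we take the arithmetic block $(k^2,T_*)$ if $T_*>0$, and $A_k=i\tau_k$, $B_k=1$ if $T_*=0$. By \eqref{eq:arith}, $\Psi=\infty$ on $(0,T_*)$ and $\Psi=\Phi$ on $(T_*,\infty)$. Since $\Phi$ is continuous, Lemma \ref{lem:blocks} concludes the proof.
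\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:multi}]
To each $k$ we assign a rational $L\in(1,m)$, each one being used infinitely often. Let $A_k$ and $b$ be those of the arithmetic block $(k^2,L)$, and let $B_k$ have the columns
\[
b\qquad\text{and}\qquad e^{-k\Phi(L)}e^{(jL/m)A_k}b,\quad1\le j<m .
\]
The outputs are $y(t)$ and $e^{-k\Phi(L)}y(t+jL/m)$. Let $1<T<m$. If $L\le T$, then $C_k(T)\le1$. If $L>T$, the intervals $jL/m+[0,T]$, $0\le j<m$, cover $[0,L]$, so that $C_k(T)\le e^{k\Phi(L)}$. In this case, testing on an extremal vector for $c_{k^2}(T,L)$ gives
\[
C_k(T)^{-1}\le c_{k^2}(T,L)^{-1}+m\,e^{-k\Phi(L)},
\]
and for fixed $L$ the first term is negligible as $k\to\infty$, by \eqref{eq:arith}. Thus $\Psi(T)=\sup_{L>T}\Phi(L)$, and Lemma \ref{lem:blocks} gives the result.
\end{proof}

\section{Application to a rough string}\label{sec:string}
\subsection{Presentation of the model}
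For $k\ge1$ let $\lambda_k=2\pi\,2^{4^k}$ and $m_k=\frac15\log\lambda_k$. In \eqref{eq:string} we take
\[
a=e^{2q},\qquad q(x)=\sum_{k\ge1}\frac{m_k}{\lambda_k}\big(\cos(2\lambda_kx)-1\big),
\]
so that $a(0)=a(1)=1$. This coefficient is log-Lipschitz, because for $0<t<1/2$,
\[
|q(x+t)-q(x)|\le2\sum_km_k\min(t,1/\lambda_k)\lesssim t\log(1/t).
\]
Let $\phi(\cdot,\omega)$ solve $(a\phi_x)_x+\omega^2a\phi=0$ with $\phi(0)=0$ and $\phi_x(0)=1$. The function $g(\omega)=\phi(1,\omega)$ is entire and even. Its zero set $\Omega\subset\R\setminus\{0\}$ is the set of eigenfrequencies. For $\omega\in\Omega$ we put
\[
N_\omega^2=\int_0^1a(\phi_x^2+\omega^2\phi^2)=2\omega^2\int_0^1a\phi^2 .
\]
The solutions of the adjoint problem are the sums $\sum_\omega c_\omega e^{-i\omega t}\phi(x,\omega)/N_\omega$. Their squared energy norm is $\sum|c_\omega|^2$, and their derivative at $x=0$ is $\sum c_\omega e^{-i\omega t}/N_\omega$. So \eqref{eq:string} is the single-input system given by
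\[
X=\ell^2(\Omega),\qquad A=\operatorname{diag}(i\omega),\qquad b_\omega=1/N_\omega .
\]
We shall see that $(b_\omega)$ is bounded. As $\sum\omega^{-2}<\infty$, this implies $b\in X_{-1}$. Integrating the identity $(a\phi_x\phi_\omega-a\phi_{x\omega}\phi)_x=2\omega a\phi^2$ gives
\begin{equation}\label{eq:wronskian}
\omega\,g'(\omega)\,\phi_x(1,\omega)=N_\omega^2,\qquad\omega\in\Omega .
\end{equation}
The $k$-th term of $q$ opens a spectral gap of half-width about $m_k$ around $\lambda_k$, and the eigenfrequencies accumulate at its edges. The next Lemma makes this precise.

\begin{Lemma}\label{lem:asympt}
For $\omega>0$ large, define $k$ by $\lambda_k\le\omega^2<\lambda_{k+1}$, and put $m=m_k$, $\xi=\omega-\lambda_k$ and $\nu=\sqrt{\xi^2-m^2}\in\R\cup i\R$. Then, uniformly in $x\in[0,1]$,
\[
\sqrt a\,(\phi_x+i\omega\phi)=e^{i\lambda_kx}\Big(\cos\nu x+i(\xi-m)\frac{\sin\nu x}\nu\Big)+O(\omega^{-1/2}).
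\]
Moreover $w\mapsto e^wg(-iw)$ belongs to $\E_2$.
\end{Lemma}
\begin{proof}
Let $q_k$ be the $k$-th partial sum of $q$, and $r=q-q_k$. The functions $Y_1=\omega e^{q_k}\phi$ and $Y_2=e^{-q_k}a\phi_x$ satisfy
\begin{equation}\label{eq:Y}
Y_1'=q_k'Y_1+\omega e^{-2r}Y_2,\qquad Y_2'=-q_k'Y_2-\omega e^{2r}Y_1 .
\end{equation}
We have $\|r\|_\infty\lesssim\omega^{-2}\log\omega$ and $\sum_{j\le k}m_j\lesssim\log\omega$. Put $\epsilon=\omega^{-1}\log^2\omega$. Then $Z=Y_2+iY_1$ satisfies
\[
Z'=i\omega Z-q_k'\overline Z+O(\epsilon|Z|),\qquad Z(0)=1,\qquad q_k'=\sum_{j\le k}im_j\big(e^{2i\lambda_jx}-e^{-2i\lambda_jx}\big).
\]
Write $q_k'-ime^{2i\lambda_kx}=\sum_\mu c_\mu e^{2i\mu x}$. Since $\lambda_{k-1}\lesssim\omega^{1/2}$, all these $\mu$ satisfy $|\mu-\omega|\ge\omega/2$. Hence
\[
\beta=\sum_\mu\frac{c_\mu e^{2i\mu x}}{2i(\mu-\omega)}=O(\omega^{-1}\log\omega),\qquad\beta'-2i\omega\beta=q_k'-ime^{2i\lambda_kx}.
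\]
It follows that $V=e^{-i\lambda_kx}(Z+\beta\overline Z)$ satisfies
\[
V'=i\xi V-im\overline V+O(\epsilon|V|),\qquad V(0)=1+O(\epsilon).
\]
Without the error terms, the solution is $V_0=\cos\nu x+i(\xi-m)\sin(\nu x)/\nu$, and the real-linear propagator over a length $x$ has norm at most $e^{mx}$. By Gronwall's lemma and Duhamel's formula, $|V|\lesssim e^{mx}$ and $|V-V_0|\lesssim\epsilon e^m$. Since $e^m\le\omega^{2/5}$, the asymptotic formula follows.

Finally, \eqref{eq:Y} holds for every $k$ and every complex $\omega$, and gives
\[
|\omega g(\omega)|\le C_k\exp\big(|\Im\omega|+C|\omega|\,\|q-q_k\|_\infty\big).
\]
So $g$ has exponential type at most $1$. It is polynomially bounded on $\R$ by the first part, and the last assertion follows from the Phragm\'en--Lindel\"of principle.
\end{proof}

\subsection{Proof of the result}
\begin{proof}[Proof of Theorem \ref{th:string}]
\underline{Step 1:} We collect the consequences of Lemma \ref{lem:asympt}. At $x=1$ it gives
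\begin{equation}\label{eq:g}
\omega g(\omega)=(\xi-m)\frac{\sin\nu}\nu+O(\omega^{-1/2}),\qquad\phi_x(1,\omega)=\cos\nu+O(\omega^{-1/2}).
\end{equation}
For real $\sigma$ put
\[
\ell_\sigma=\log(3+|\sigma|),\qquad h(\sigma)=\sum_k\big(m_k^2-(|\sigma|-\lambda_k)^2\big)_+^{1/2},
\]
so that $h(\omega)=|\Im\nu|$ for large $\omega$. Distinguishing the cases $|\xi|\le2m$ and $|\xi|>2m$ in \eqref{eq:g}, we get
\begin{equation}\label{eq:gupper}
|g(\sigma)|\lesssim\langle\sigma\rangle^{-1}\ell_\sigma e^{h(\sigma)},\qquad\sigma\in\R .
\end{equation}
Let $\omega\in\Omega$ be large. If $|\xi|<m$, then $\sin(\nu)/\nu\ge1$, so \eqref{eq:g} forces $\xi-m=O(\omega^{-1/2})$, and $|\nu|\le1$. Otherwise $\nu$ is real. In both cases $|\phi_x(1,\omega)|\lesssim1$ and $N_\omega\ge\|\cos\nu x\|_{L^2(0,1)}-o(1)\gtrsim1$. With \eqref{eq:wronskian} we obtain
\begin{equation}\label{eq:eigen}
h(\omega)\lesssim1,\qquad b_\omega\lesssim1,\qquad|b_\omega g'(\omega)|\gtrsim|\omega|^{-1},\qquad\omega\in\Omega .
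\end{equation}

\underline{Step 2:} We prove the lower bound. Assume $\NC(T,s)$ with $T>2$, and put $\rho=(16T)^{-2}$ and $I_k=[\lambda_k+m_k,\lambda_k+(1+\rho)m_k]$. As $\omega$ runs over $I_k$, the number $\nu$ covers $[0,m_k\sqrt{2\rho}]$. When $\nu=(j+\frac12)\pi$, the main term of $\omega g(\omega)$ is $(-1)^j\nu/(\xi+m)$, which dominates the error. So for large $k$ the interval $I_k$ contains at least $m_k\sqrt{2\rho}/\pi-2$ points of $\Omega$.

Let $\omega$ be one of them, and apply \eqref{eq:NC} to the corresponding basis vector. We obtain $f\in\E_T$ vanishing on $i\Omega\setminus\{i\omega\}$, with $|f(i\omega)|=1/b_\omega\gtrsim1$. By \eqref{eq:PL} and \eqref{eq:cost}, $|f|\le\lambda_k^{s+o(1)}e^{2T\rho m_k}$ on $\overline D(i\omega,2\rho m_k)$. Jensen's formula on this disc gives
\[
\frac{\sqrt{2\rho}\,\log2}\pi\,m_k\le5s\,m_k+2T\rho\,m_k+o(m_k).
\]
Hence $5s\ge\big(\frac{\sqrt2\log2}{16\pi}-\frac1{128}\big)\frac1T\ge\frac1{100T}$.

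\underline{Step 3:} We prove the upper bound. Let $\omega\in\Omega$. On $[-2|\omega|,2|\omega|]$ the function $h^2$ is Lipschitz with constant $O(\ell_\omega)$, and outside this interval $h(\sigma)^2\lesssim\ell_\sigma^2\lesssim|\sigma-\omega|$. By \eqref{eq:eigen} there is thus $C_1\ge1$ such that
\begin{equation}\label{eq:h}
h(\sigma)\le C_1+\sqrt{C_1\ell_\omega|\sigma-\omega|},\qquad\sigma\in\R,\quad\omega\in\Omega .
\end{equation}
Take $\chi$ as in \eqref{eq:gevrey} with $\eta=1$, so that $|\hat\chi(i\sigma)|\le C_2e^{-|\sigma|^{1/2}}$ for some $C_2>1$. Let $L=T-2$ and $n=\lceil4C_1\ell_\omega/L\rceil$, and put
\[
G_\omega(w)=\frac{i\,e^{w-i\omega}g(-iw)}{b_\omega g'(\omega)}\ \hat\chi\Big(\frac{L(w-i\omega)}n\Big)^n,\qquad f_\omega(w)=\frac{G_\omega(w)}{w-i\omega}.
\]
Both functions lie in $\E_T$. Moreover $f_\omega$ vanishes on $i\Omega\setminus\{i\omega\}$, and $f_\omega(i\omega)=1/b_\omega$. At $w=i\sigma$, the last factor of $G_\omega$ has modulus at most $C_2^n\exp(-2\sqrt{C_1\ell_\omega|\sigma-\omega|})$. Let $C_3=4C_1\log C_2$, which does not depend on $T$. By \eqref{eq:gupper}, \eqref{eq:eigen} and \eqref{eq:h}, for each $j$,
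\[
|G_\omega(i\sigma)|\lesssim\ell_\omega|\omega|^{C_3/L}\langle\sigma-\omega\rangle^{-j}.
\]
The same bound holds for $f_\omega=G_\omega^{i\omega}$; for $|\sigma-\omega|\le1$ this follows from \eqref{eq:PL}. Jensen's formula for $f_\omega$ on $D(i\omega,2)$ then shows that $[\omega-1,\omega+1]$ contains $O(\ell_\omega)$ points of $\Omega$.

Let $s>C_3/L$ and $z\in\ell^2(\Omega)$. For some $\eps>0$ we have
\[
\langle\sigma\rangle^{-2s}\Big(\sum_\omega|z_\omega f_\omega(i\sigma)|\Big)^2\lesssim\Big(\sum_\omega\frac{|\omega|^{-\eps}}{\langle\sigma-\omega\rangle^2}\Big)\Big(\sum_\omega\frac{|z_\omega|^2}{\langle\sigma-\omega\rangle^2}\Big),
\]
and the first factor is bounded, by the counting estimate. So $f=\sum_\omega e^{iT\omega}z_\omega f_\omega$ converges for the norm $|\cdot|_{-s}$, and $f(A)b=S_Tz$. This proves that $d(T)\le C_3/(T-2)$.

\underline{Step 4:} Since $A$ is skew-adjoint and $U=\CC$, Theorem \ref{th:convex} shows that $d$ is convex. It is finite, hence continuous, on $(2,\infty)$. If it took the same value at two points of this interval, it would be constant from there on. This is impossible, because $d$ is positive and tends to $0$.
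\end{proof}

\end{document}
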